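# On Fredholm determinant formulas for the Tracy–Widom distributions with integer β

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tracy–Widom distributions $F_1$ and $F_2$ are the Fredholm determinants of the Airy Hankel operator and of its square. For $\beta=6$, and recently for all even $\beta\ge6$, the distribution $F_\beta$ has been described by a Calogero–Painlevé system and a $\beta\times\beta$ Riemann–Hilbert problem. We prove that for every positive integer $\beta$, even or odd, $F_\beta$ is the Fredholm determinant of a product of $\beta$ Airy Hankel operators separated by the powers $x^{1-2j/\beta}$. With a spectral parameter inserted, the same determinant gives the law of the $k$-th largest point for every $k$. For integer $\beta$ and every Laguerre parameter we prove the corresponding formula at the hard edge, with Bessel operators. The proofs combine a Lax equation for the kernel with an exact recurrence in the number of particles.

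## 1. Introduction and Main Result

### 1.1. Beta-ensembles at the soft edge

Given $\beta>0$ and a weight $w$, consider $N$ particles with the density

$$\varrho_N(\lambda)=\frac1{N!\,Z_N}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^N w(\lambda_i).\tag{1.1}$$

Throughout the paper

$$\kappa=\beta/2,\qquad c=2/\beta .$$

The Gaussian ensemble has $w(\lambda)=e^{-\beta\lambda^2/4}$. The following is the only probabilistic result that we need at the soft edge.

**Theorem 1.1** ([RRV]). *There are random points $\omega_1>\omega_2>\cdots$, tending to $-\infty$ almost surely, such that for each $k$ the $k$ largest of the numbers $N^{1/6}(\lambda_i-2\sqrt N)$ converge jointly in law to $(\omega_1,\dots,\omega_k)$.*

Let $\mathcal N_s$ be the number of points $\omega_k>s$, and put $E_\beta(k;s)=\mathbb P(\mathcal N_s=k)$. The Tracy–Widom distribution is $F_\beta(s)=E_\beta(0;s)$.

Let $\mathsf A_s$ be the operator on $L^2(0,\infty)$ with kernel $\operatorname{Ai}(x+y+s)$. Then

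$$F_1(s)=\det(1-\mathsf A_s),\qquad F_2(s)=\det(1-\mathsf A_s^2).\tag{1.2}$$

The second formula goes back to [TW1], and the first is due to Sasamoto [Sa] and Ferrari and Spohn [FS]. The function $F_4(s)$ is the mean of the two determinants $\det(1\pm\mathsf A_{2^{2/3}s})$; see [TW3], [F, Chapter 9].

### 1.2. The Calogero–Painlevé representation and the determinant problem

For general $\beta$, Bloemendal and Virág [BV] characterized $F_\beta$ by a parabolic boundary value problem. Rumanov [Ru] found that for $\beta=2n$ this problem is related to the second Calogero–Painlevé system with $n$ particles. Its and Prokhorov [IP] analysed the $6\times6$ Riemann–Hilbert problem that [BCR] associates with the case $n=3$, and they proposed Stokes data for $F_6$.

Wang and Xu [WX] have since proved, for $n\ge3$, that

$$\frac{d}{dt}\log F_{2n}(-2^{-1/3}t)=H(t)-\frac n8t^2+\frac12\operatorname{tr}q(t).\tag{1.3}$$

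Here $q$ is a particular solution of the matrix Painlevé II equation and $H$ is its Hamiltonian. They also obtained both tail asymptotics of $F_{2n}$. Duan [Du] has established the tail expansions for all $\beta>0$.

These results describe $F_\beta$ through differential equations and asymptotic series. They do not provide an analogue of (1.2), and they give no exact formula for odd $\beta\ge3$. On the other hand, the $6\times6$ problem in [IP, Section 4] is governed near a saddle point by a diagonal matrix, denoted there by $\Lambda_3$, whose six entries are $0,0,\pm\frac13,\pm\frac23$. The right tail of $F_6$ is of the order of the sixth power of an Airy function. This suggests a question:

*Is $F_6$ the determinant of a product of six copies of $\mathsf A_s$, with these six numbers as the exponents of weights placed between them?*

The answer is yes, and it does not depend on the parity of $\beta$.

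### 1.3. Main result

For a positive integer $\beta$ define

$$K_s=\mathsf A_s\,x^{1-c}\,\mathsf A_s\,x^{1-2c}\,\mathsf A_s\cdots\mathsf A_s\,x^{-1+c}\,\mathsf A_s ,$$

with $\beta$ factors $\mathsf A_s$. Its kernel is

$$K_s(x_\beta,x_0)=\int_{(0,\infty)^{\beta-1}}\prod_{j=1}^{\beta}\operatorname{Ai}(x_j+x_{j-1}+s)\prod_{j=1}^{\beta-1}x_j^{\,jc-1}\,dx_j .\tag{1.4}$$

This kernel is smooth on $[0,\infty)^2$. The kernel and its derivatives decay faster than any exponential in $x_\beta+x_0$, locally uniformly in $s\in\mathbb C$. Hence the Fredholm series

$$\tau(s,\xi)=\det(1-\xi K_s)=\sum_{k\ge0}\frac{(-\xi)^k}{k!}\int_{(0,\infty)^k}\det\big[K_s(x_i,x_j)\big]_{i,j=1}^k\,dx$$

is entire in $(s,\xi)$. Put

$$g_k(\xi)=\prod_{j=0}^{k-1}\big(1-(-1)^{j\beta}\xi\big),\qquad g_0=1 .$$

**Theorem 1.2.** *Let $\beta$ be a positive integer. For all $s\in\mathbb R$ and $\xi\in\mathbb C$,*

$$\sum_{k\ge0}g_k(\xi)\,E_\beta(k;s)=\det(1-\xi K_s),\tag{1.5}$$

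*and the series converges absolutely. In particular,*

$$F_\beta(s)=\det(1-K_s).$$

For $\beta=1,2$ this is (1.2). With $\mathsf A=\mathsf A_s$, the first two non-classical cases other than $\beta=5$ read

$$F_3(s)=\det\big(1-\mathsf A\,x^{1/3}\mathsf A\,x^{-1/3}\mathsf A\big),$$

$$F_6(s)=\det\big(1-\mathsf A\,x^{2/3}\mathsf A\,x^{1/3}\mathsf A^2x^{-1/3}\mathsf A\,x^{-2/3}\mathsf A\big).$$

For $\beta=4$ we obtain the single determinant $F_4(s)=\det(1-\mathsf Ax^{1/2}\mathsf A^2x^{-1/2}\mathsf A)$. We know of no earlier formula of this kind for any $\beta\notin\{1,2,4\}$. For even $\beta\ge6$, Theorem 1.2 also expresses the right side of (1.3) through Airy functions alone.

**Corollary 1.3.** *Let $\beta$ be a positive integer, and let $\rho_\beta(s)=-\partial_s\mathbb E\mathcal N_s$ be the one-point density.*

1. *If $\beta$ is even, then $\mathbb E z^{\mathcal N_s}=\tau(s,1-z)$ and $\rho_\beta(s)=\kappa K_s(0,0)$.*

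2. *If $\beta$ is odd, then, with $z=1-\xi^2$,*
$$\sum_{m\ge0}\big(E_\beta(2m;s)+E_\beta(2m+1;s)\big)z^m=\frac{\tau(s,\xi)+\tau(s,-\xi)}2,$$
$$\sum_{m\ge0}E_\beta(2m+1;s)\,z^m=\frac{\tau(s,-\xi)-\tau(s,\xi)}{2\xi}.$$
*Moreover $\mathbb P(\mathcal N_s\text{ is odd})=\operatorname{tr}K_s$, and*
$$\rho_\beta(s)=\kappa\big[(1-2\operatorname{tr}K_s)K_s(0,0)+2K_s^2(0,0)\big].$$

3. *The distribution function of each $\omega_k$ extends to an entire function.*

For $\beta=1$, part 2 is the known generating function; see [Di] and [F, Chapter 9]. For even $\beta$, a different integral formula for $\rho_\beta$ is given in [DF2].

The Laguerre ensemble has $w(\lambda)=\lambda^{\kappa b-1}e^{-\kappa\lambda}$ on $(0,\infty)$, where $b>0$. By [RR, Theorem 1], for each $k$ the $k$ smallest of the numbers $N\lambda_i$ converge jointly in law to the first $k$ points of a random sequence of positive numbers increasing to $\infty$. Let $E^{\rm hard}_{\beta,b}(k;s)$ be the probability that exactly $k$ of the limit points lie in $(0,s)$. Let $\mathsf B_s$ be the operator on $L^2(0,1)$ with kernel $\sqrt s\,J_{b-1}(2\sqrt{sxy})$.

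**Theorem 1.4.** *Let $\beta$ be a positive integer. For all $b>0$, $s>0$ and $\xi\in\mathbb C$,*

$$\sum_{k\ge0}g_k(\xi)E^{\rm hard}_{\beta,b}(k;s)=\det\big(1-\xi\,\mathsf B_s(1-x)^{1-c}\mathsf B_s(1-x)^{1-2c}\cdots(1-x)^{-1+c}\mathsf B_s\big),$$

*with $\beta$ factors $\mathsf B_s$.*

Determinant formulas at the hard edge were known for $\beta=1,2,4$ [TW2, DF1]. For general $\beta$ there is a hypergeometric formula for the gap probability when $\kappa b-1$ is a non-negative integer [F, Chapter 13].

**Remark 1.5.** Several ingredients of the proofs have predecessors.

- The differential operators of Sections 2 and 5 are weighted versions of the commuting operators in [TW1] and [Sl].
- Integral transforms acting as symmetries of quantum Painlevé equations appear in [Na]. Products of powers with exponents in arithmetic progression are familiar from the singular vectors of [MFF].
- Section 3 uses Aomoto's integration by parts [Ao]. Its moment relations are confluent analogues of the difference system of Forrester and Ito [FI].
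- Recursions in $N$ for integer $\beta$ are used for computation in [Da, FK].

What we add is to write the moment relations as integral operators that have an edge limit, and to close the resulting cycle of $\beta$ operators into a determinant.

**We leave the following questions open:**

- Is the spectrum of $K_s$ real for every integer $\beta$?
- Can the Stokes data of [IP] be read off directly from (1.4)?
- Is there a counterpart in the bulk, or for non-integer $\beta$?

### 1.4. Plan of the paper

Section 2 derives a Lax equation for $K_s$ and computes $\partial_s\log\tau$. Section 3 gives an exact recurrence from $N$ to $N+1$ particles, made of $\beta$ integral transforms. In Section 4 we let $N\to\infty$ and prove Theorem 1.2 and Corollary 1.3. Section 5 treats the hard edge. Appendices A and B contain the special function estimates and the constants. Appendix C compares the result with the known right tail.

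From now on $\beta$ is a positive integer.

## 2. Lax equation for the kernel

Introduce the operators

$$\mathcal L_\mu=x\partial_x^2+\mu\partial_x-x(x+s).$$

A superscript indicates the variable on which an operator acts. The Airy equation gives

$$\mathcal L^x_\mu\operatorname{Ai}(x+y+s)=xy\operatorname{Ai}(x+y+s)+\mu\operatorname{Ai}'(x+y+s)=\mathcal L^y_\mu\operatorname{Ai}(x+y+s).\tag{2.1}$$

We also have $x^{\mu-1}\mathcal L_\mu=\partial_xx^\mu\partial_x-x^\mu(x+s)$. So for $\mu>0$ the operator $\mathcal L_\mu$ is symmetric with respect to $x^{\mu-1}dx$ on smooth, rapidly decreasing functions on $[0,\infty)$.

**Proposition 2.1.** *We have $c\,\partial_sK_s(x,y)=(\mathcal L_2^x-\mathcal L_0^y)K_s(x,y)$.*

*Proof.* Put $K^{(1)}(x,y)=\operatorname{Ai}(x+y+s)$ and

$$K^{(j+1)}(x,y)=\int_0^\infty\operatorname{Ai}(x+v+s)\,K^{(j)}(v,y)\,v^{jc-1}dv,$$

so that $K^{(\beta)}=K_s$. We claim that

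$$c\,\partial_sK^{(j)}=(\mathcal L^x_{jc}-\mathcal L^y_0)K^{(j)}.\tag{2.2}$$

For $j=1$ this follows from (2.1). Assume it for $j$ and differentiate $K^{(j+1)}$. The derivative of the Airy factor contributes $c\,\partial_xK^{(j+1)}$. In the other term we move $\mathcal L^v_{jc}$ onto the Airy factor by symmetry, and replace it by $\mathcal L^x_{jc}$ using (2.1). Since $\mathcal L_{jc}+c\,\partial_x=\mathcal L_{(j+1)c}$, we obtain (2.2) for $j+1$. Finally, $\beta c=2$. ∎

When $\tau(s,\xi)\ne0$, let $R_s(x,y)$ be the kernel of $\xi K_s(1-\xi K_s)^{-1}$. By Fredholm's formula and Hadamard's inequality, it is continuous in $(s,x,y)$ and is $O(e^{-2(x+y)})$, locally uniformly in $s$.

**Proposition 2.2.** *For $m\ge1$ we have $c\,\partial_s\operatorname{tr}K_s^m=-mK_s^m(0,0)$. Wherever $\tau\neq0$,*

$$c\,\partial_s\tau(s,\xi)=R_s(0,0)\,\tau(s,\xi).\tag{2.3}$$

*Proof.* For any smooth kernel $k(x,y)$,

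$$(\mathcal L^x_2-\mathcal L^y_0)k\,\big|_{y=x}=\frac d{dx}\Big[x\,(k_x-k_y)(x,x)+k(x,x)\Big].$$

By Proposition 2.1 and cyclicity of the trace, $c\,\partial_s\operatorname{tr}K_s^m$ is $m$ times the integral of the left side with $k=K_s^m$. This gives the first assertion. For small $\xi$ we have $\log\tau=-\sum_m\xi^m\operatorname{tr}K_s^m/m$, and (2.3) follows. Both sides of (2.3) are meromorphic in $\xi$, so it holds in general. ∎

## 3. Recurrence relation at finite N

### 3.1. Notation

Until Section 4.4 we assume that

$$0<\xi<1\quad(\beta\text{ even}),\qquad 0<|\xi|<1,\ \xi\in\mathbb R\quad(\beta\text{ odd}).\tag{3.1}$$

Then the numbers $g_k=g_k(\xi)$ are positive and decay geometrically. They satisfy

$$g_k-g_{k+1}=(-1)^{k\beta}\xi\,g_k .\tag{3.2}$$

Fix $S\in\mathbb R$ and put $u_i=S-\lambda_i$. Let $\#$ be the number of negative $u_i$. Write $\langle f\rangle_N=\mathbb E_N[g_\#f]$, where $\mathbb E_N$ is the expectation in the Gaussian ensemble. For integers $a\ge0$ define

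$$G_N(S)=\langle1\rangle_N,\qquad P_{N,a}(x)=\Big\langle\prod_{i=1}^Nu_i^a(x+u_i)\Big\rangle_N,$$

and put

$$\Psi_N(x)=c\,\xi\,\frac{Z_{N-1}}{Z_N}\,w(S)\,P_{N-1,\beta-1}(x).\tag{3.3}$$

For $p+r\le N$ we use the moments

$$m_{N,a}(p,r)=\Big\langle\frac{u_1\cdots u_p}{u_{p+1}\cdots u_{p+r}}\prod_{i=1}^Nu_i^a\Big\rangle_N,$$

where $r=0$ if $a=0$. For $p+r\le N-1$ we use the boundary moments

$$\ell(p,r)=\int(g_\#-g_{\#+1})\,\frac{u_1\cdots u_p}{u_{p+1}\cdots u_{p+r}}\,\varrho_N\big|_{u_N=0}\,du_1\cdots du_{N-1}.$$

In the last formula $\#$ refers to $u_1,\dots,u_{N-1}$.

On the hyperplane $u_N=0$ the density contains the factor $\prod_{i<N}|u_i|^\beta=(-1)^{\#\beta}\prod_{i<N}u_i^\beta$. The sign cancels against the sign in (3.2), and therefore

$$\ell(p,r)=\frac\xi N\,\frac{Z_{N-1}}{Z_N}\,w(S)\,m_{N-1,\beta}(p,r).\tag{3.4}$$

Differentiating $G_N$ gives $G_N'(S)=N\ell(0,0)$. It follows that

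$$\Psi_N(x)=cN\sum_{r=0}^{N-1}\binom{N-1}r\ell(0,r)\,x^r,\qquad\Psi_N(0)=c\,G_N'(S).\tag{3.5}$$

### 3.2. The integral transforms

For $\sigma>0$ let

$$h_\nu(u)=\frac1{i\sqrt{2\pi}}\int_{\operatorname{Re}z=\sigma}z^\nu e^{z^2/2-uz}dz=e^{-u^2/4}D_\nu(u),\tag{3.6}$$

where $D_\nu$ is the parabolic cylinder function. For integers $k\ge0$ we have $h_k=e^{-u^2/2}\mathrm{He}_k$, with $\mathrm{He}_k$ the monic Hermite polynomial. By Fubini's theorem,

$$\int_0^\infty h_\nu(u+y)\,y^{\mu-1}dy=\Gamma(\mu)\,h_{\nu-\mu}(u),\qquad\mu>0.\tag{3.7}$$

**Proposition 3.1.** *For $a\ge1$,*

$$e^{-(x+S)^2/2}P_{N,a}(x)=\frac1{\Gamma(ac)}\int_0^\infty h_{N+ac}(x+y+S)\,P_{N,a-1}(y)\,y^{ac-1}dy.\tag{3.8}$$

*For $a=0$,*

$$e^{-(x+S)^2/2}P_{N,0}(x)=G_N(S)\,h_N(x+S)+\int_0^\infty h_N(x+y+S)\,\Psi_N(y)\,dy.\tag{3.9}$$

*Proof.* Let $a\ge1$, and write $\mu=ac$ and $m=m_{N,a}$. Let $f$ be the integrand defining $m(p,r)$, with $p+r<N$. The function $f\varrho_N$ is absolutely continuous in $u_N$. It vanishes at $u_N=0$, which is where $g_\#$ jumps. Integrating its derivative against $g_\#$ gives

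$$\Big\langle f\Big[\frac a{u_N}-\kappa(u_N-S)+2\kappa\sum_{j<N}\frac1{u_N-u_j}\Big]\Big\rangle_N=0.$$

Symmetrize the $j$-th term of the sum in $u_j$ and $u_N$. Its average equals

- $-\frac12m(p-1,r)$ if $j\le p$,
- $\frac12m(p,r+1)$ if $p<j\le p+r$,
- $0$ otherwise.

Hence

$$m(p+1,r)=S\,m(p,r)-p\,m(p-1,r)+(\mu+r)\,m(p,r+1).\tag{3.10}$$

Let $(\mu)_k$ denote the rising factorial. Induction on $p$, using $\mathrm{He}_{k+1}(S)=S\,\mathrm{He}_k(S)-k\,\mathrm{He}_{k-1}(S)$, shows that every solution of (3.10) satisfies

$$m(p,r)=\sum_{k=0}^p\binom pk(\mu+r)_k\,\mathrm{He}_{p-k}(S)\,m(0,r+k).$$

Since $\mathrm{He}_k(x+S)=\sum_j\binom kjx^{k-j}\mathrm{He}_j(S)$, we get

$$\sum_{p=0}^N\binom Npx^{N-p}m(p,0)=\sum_{k=0}^N\binom Nk(\mu)_k\,m(0,k)\,\mathrm{He}_{N-k}(x+S).\tag{3.11}$$

The left side is $P_{N,a}(x)$. Also $P_{N,a-1}(y)=\sum_k\binom Nkm(0,k)y^k$. Thus (3.8) follows from (3.7) and (3.11).

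Now let $a=0$ and $r=0$. The jump of $g_\#$ produces the boundary term $-\ell(p,0)$, and the same computation gives

$$m_{N,0}(p+1,0)=S\,m_{N,0}(p,0)-p\,m_{N,0}(p-1,0)+c\,\ell(p,0).$$

By (3.4), the array $\ell$ satisfies (3.10) with $\mu=\beta c=2$. Therefore the array

$$m(p,0)=m_{N,0}(p,0),\qquad m(p,r)=c\,\ell(p,r-1)\quad(r\ge1)$$

satisfies (3.10) with $\mu=1$ for all $p+r<N$. For this array, (3.11) reads

$$P_{N,0}(x)=G_N\,\mathrm{He}_N(x+S)+cN\sum_{r=0}^{N-1}\binom{N-1}r\,r!\,\ell(0,r)\,\mathrm{He}_{N-1-r}(x+S).$$

By (3.5) and (3.7), this is (3.9). ∎

Formula (3.9), followed by (3.8) for $a=1,\dots,\beta-1$ and then by (3.3), takes the pair $(G_N,\Psi_N)$ to $\Psi_{N+1}$. The weights met along the way are exactly those in (1.4).

## 4. Asymptotics as N → ∞

### 4.1. Preliminary transformations

For a polynomial $P$ put $\widetilde P(x)=e^{-x^2/4-xS/2}P(x)$. In terms of these functions, each kernel $h_\nu(x+y+S)$ in Proposition 3.1 becomes

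$$e^{S^2/4}\,e^{-xy/2}\,D_\nu(x+y+S),$$

and the Gaussian factor on the left disappears. The $\beta$ factors $e^{S^2/4}$ cancel the factor $w(S)$ in (3.3).

Set $\delta=N^{-1/6}$ and $S=S_N(s)=2\sqrt N+\delta s$. At this value of $S$ define

$$\psi_N(x,s)=\delta\,\widetilde\Psi_N(\delta x),\qquad\psi_N^+(x,s)=\delta\,\widetilde\Psi_{N+1}(\delta x).$$

These functions are related by

$$\psi_N^+(x,s)=r_N\,\psi_{N+1}(r_Nx,\;r_Ns-d_N),\tag{4.1}$$

where $r_N=(1+1/N)^{1/6}\to1$ and $d_N=2(N+1)^{1/6}(\sqrt{N+1}-\sqrt N)\to0$. For $0\le j<\beta$ let

$$A_{N,j}(t)=\frac{\delta\,D_{N+jc}(2\sqrt N+\delta t)}{\sqrt{2\pi}\,(N/e)^{N/2}N^{jc/2}}.\tag{4.2}$$

Since $\sum_{j=1}^{\beta-1}(jc-1)=0$, the weights produce no power of $\delta$ under the rescaling. The recurrence of Section 3 becomes

$$\psi_N^+(x,s)=\xi\,G_N(S_N(s))\,K_{N,s}(x,0)+\xi\int_0^\infty K_{N,s}(x,y)\,\psi_N(y,s)\,dy.\tag{4.3}$$

Here

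$$K_{N,s}(x_\beta,x_0)=C_N\int\prod_{j=1}^\beta e^{-\delta^2x_jx_{j-1}/2}A_{N,j-1}(x_j+x_{j-1}+s)\prod_{j=1}^{\beta-1}x_j^{jc-1}dx_j,$$

$$C_N=c\,\frac{Z_N}{Z_{N+1}}\,\frac{(2\pi)^\kappa(N/e)^{\kappa N}N^{\kappa-1/2}}{\prod_{j=1}^{\beta-1}\Gamma(jc)}.\tag{4.4}$$

Appendix A shows that $A_{N,j}\to\operatorname{Ai}$ locally uniformly, with a uniform bound $O(e^{-2t})$ on every right half-line. Appendix B shows that $C_N\to1$. Consequently

$$\sup_{x,y\ge0}e^{x+y}\,|K_{N,s}(x,y)-K_s(x,y)|\longrightarrow0,\tag{4.5}$$

locally uniformly in $s$.

### 4.2. An a priori bound

**Proposition 4.1.** *For every bounded interval $J$,*

$$\sup_N\int_J\int_0^\infty e^{-y}|\psi_N(y,s)|\,dy\,ds<\infty.$$

*Proof.* Put $\chi(z)=\prod_{i<N}|z-\lambda_i|$ and

$$\sigma_N(z;S)=\frac{Z_{N-1}}{Z_N}\,w(z)\,\big\langle\chi(z)^\beta\big\rangle_{N-1}.$$

This is the one-point density of the $N$-particle ensemble at $z$, weighted by $g_k$ when $k$ of the other particles exceed $S$. Therefore

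$$\int_S^\infty\sigma_N(z;S)\,dz=\mathbb E_N[\#\,g_{\#-1}]\le\sup_kk\,g_{k-1},\qquad\int_{\mathbb R}\sigma_N(S;S)\,dS=\sum_{k<N}g_k.\tag{4.6}$$

Both quantities are bounded in $N$.

We have $w(S)e^{-y^2/4-yS/2}=w(S+y)^{1/\beta}w(S)^{1-1/\beta}$. So (3.3) and the inequality $U^{1/\beta}V^{1-1/\beta}\le U+V$ give

$$|\widetilde\Psi_N(y)|\le c\,\big[\sigma_N(S+y;S)+\sigma_N(S;S)\big].$$

After rescaling, integrate the first term in $y$ and the second in $s$, and apply (4.6). ∎

### 4.3. The limiting differential equation

Let $G(s)=\mathbb E\,g_{\mathcal N_s}$. This function is bounded, strictly positive and right-continuous, and it tends to $1$ as $s\to+\infty$. We can write

$$g_\#=1-\sum_{k\ge1}(g_{k-1}-g_k)\mathbf 1_{\{\#\ge k\}},$$

with absolutely summable coefficients. By Theorem 1.1, both $G_N(S_N(s))$ and $G_{N+1}(S_N(s))$ then converge boundedly to $G(s)$ for all but countably many $s$.

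Since $\tau(s,\xi)\to1$ as $s\to+\infty$, there is a maximal interval $I=(s_*,\infty)$ on which $\tau(\cdot,\xi)\neq0$.

**Proposition 4.2.** *In the sense of distributions on $I$, we have $c\,G'=R_s(0,0)\,G$.*

*Proof.* The resolvent identity gives

$$R_s(0,y)=\xi K_s(0,y)+\xi\int_0^\infty R_s(0,x)K_s(x,y)\,dx.$$

Apply the functional $f\mapsto f(0)+\int R_s(0,x)f(x)\,dx$ to (4.3). The result is

$$\psi^+_N(0,s)+\int R_s(0,x)\psi_N^+(x,s)\,dx=G_N(S_N(s))\,R_s(0,0)+\int R_s(0,y)\psi_N(y,s)\,dy+\eta_N(s).\tag{4.7}$$

By (4.5) and Proposition 4.1, the error $\eta_N$ tends to $0$ in $L^1_{\rm loc}(I)$.

Fix $\varphi\in C_c^\infty(I)$ and put

$$B_N=\iint\varphi(s)\,R_s(0,y)\,\psi_N(y,s)\,dy\,ds .$$

This sequence is bounded, by Proposition 4.1.

Let $B_N^+$ be the same integral with $\psi_N^+$ in place of $\psi_N$. Change variables in $B_N^+$ according to (4.1). The function $\varphi(s)R_s(0,y)$ is continuous, compactly supported in $s$, and $O(e^{-2y})$. Hence the change of variables alters it by $o(1)e^{-y}$, uniformly. Proposition 4.1 now gives $B_N^+=B_{N+1}+o(1)$.

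Finally, (3.5) gives $\psi_N^+(0,s)=c\,\partial_s\big[G_{N+1}(S_N(s))\big]$. Integrating (4.7) against $\varphi$, we find

$$B_N-B_{N+1}\longrightarrow-c\int\varphi'G\,ds-\int\varphi\,R_s(0,0)\,G\,ds .$$

If the increments of a bounded sequence converge, their limit is zero. This proves the proposition. ∎

### 4.4. Proofs of Theorem 1.2 and Corollary 1.3

By Propositions 2.2 and 4.2, the ratio $G/\tau$ is almost everywhere constant on $I$. By right-continuity it is constant, and letting $s\to+\infty$ shows that $G=\tau$ on $I$. If $s_*$ were finite, right-continuity would give $G(s_*)=\tau(s_*,\xi)=0$, whereas $G>0$. So $I=\mathbb R$, and (1.5) holds under the assumption (3.1).

If $\beta$ is even, we have proved that $\sum_kE_\beta(k;s)z^k=\tau(s,1-z)$ for $0<z<1$. The right side is entire in $z$. Hence the left side is its Taylor series, and it converges everywhere.

If $\beta$ is odd, put $z=1-\xi^2$. Then $g_{2m}=z^m$ and $g_{2m+1}=(1-\xi)z^m$. Adding and subtracting the identities (1.5) for $\pm\xi$ gives the two generating functions of Corollary 1.3(2) for $0<z<1$. Their right sides are even entire functions of $\xi$, and so are entire in $z$. Both series therefore converge for all $z$.

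In either case (1.5) holds for all $\xi\in\mathbb C$, with absolute convergence. As $g_k(1)=0$ for $k\ge1$, the choice $\xi=1$ gives $F_\beta=\det(1-K_s)$. Theorem 1.2 is proved.

To finish the corollary, use the expansion

$$\tau=1-\xi\operatorname{tr}K_s+\tfrac12\xi^2\big[(\operatorname{tr}K_s)^2-\operatorname{tr}K_s^2\big]+O(\xi^3).$$

For even $\beta$ it gives $\mathbb E\mathcal N_s=\operatorname{tr}K_s$. For odd $\beta$ it gives

$$\mathbb P(\mathcal N_s\text{ is odd})=\operatorname{tr}K_s,\qquad2\,\mathbb E\lfloor\mathcal N_s/2\rfloor=\operatorname{tr}K_s^2-(\operatorname{tr}K_s)^2,$$

and $\mathbb E\mathcal N_s$ is the sum of these two quantities. The formulas for $\rho_\beta$ now follow from Proposition 2.2.

Each $E_\beta(k;s)$ is a linear combination of Taylor coefficients in $z$ of functions that are entire in $(s,z)$. So it is entire in $s$, and the same is true of $\mathbb P(\omega_k\le s)=\sum_{j<k}E_\beta(j;s)$. ∎

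## 5. The hard edge

We follow the same three steps. All operators in this section act on $L^2((0,1),y^{b-1}dy)$. On this space $\mathsf B_s$ has the kernel $s^{b/2}f(sxy)$, where

$$f(t)=\sum_{l\ge0}\frac{(-t)^l}{l!\,\Gamma(b+l)},\qquad tf''+bf'+f=0.$$

Let $K_s$ now denote the product in Theorem 1.4, and define $\tau$ and $R_s$ accordingly. The kernel of $K_s$ is smooth on $[0,1]^2$.

### 5.1. Lax equation

Put

$$\mathcal L_\mu=(1-x)(x\partial_x^2+b\partial_x+s)-\mu x\partial_x .$$

For $\mu>0$ this operator is symmetric with respect to $x^{b-1}(1-x)^{\mu-1}dx$ on smooth functions on $[0,1]$. With $t=sxy$,

$$\mathcal L^x_\mu f(t)=s(1-x)(1-y)f(t)-\mu tf'(t)=\mathcal L^y_\mu f(t),\qquad s\partial_sf(t)=x\partial_xf(t).$$

The induction in Proposition 2.1 therefore applies to $s^{-\kappa b}K_s$, with $-cs\,\partial_s$ in place of $c\,\partial_s$. It gives

$$-cs\,\partial_sK_s=(\mathcal L_2^x-\mathcal L_0^y-b)K_s .$$

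For any smooth kernel $k$,

$$x^{b-1}(\mathcal L_2^x-\mathcal L_0^y-b)k\,\big|_{y=x}=\frac d{dx}\Big[x^b(1-x)(k_x-k_y)(x,x)-x^bk(x,x)\Big].$$

As in Proposition 2.2, we conclude that

$$-cs\,\partial_s\tau=R_s(1,1)\,\tau.\tag{5.1}$$

### 5.2. Recurrence relation

Assume (3.1) and let $S>0$. Put $u_i=\lambda_i-S$, and let $\#$ again count the negative $u_i$. Define $\langle\cdot\rangle_N$ and $G_N$ as before, using the Laguerre ensemble. Set

$$P_{N,a}(z)=\Big\langle\prod_iu_i^a(\lambda_i-z)\Big\rangle_N,\qquad\Psi_N(z)=c\,\xi\,\frac{Z_{N-1}}{Z_N}\,S\,w(S)\,P_{N-1,\beta-1}(z).$$

Define $m_{N,a}$ and $\ell$ as in Section 3.1, with the numerator $u_1\cdots u_p$ replaced by $\lambda_1\cdots\lambda_p$. Then (3.4) still holds, and

$$\Psi_N(Sy)=cSN\sum_r\binom{N-1}r\ell(0,r)\,S^r(1-y)^r,\qquad\Psi_N(S)=-cS\,G_N'(S).$$

Let $a\ge1$, $\mu=ac$ and $m=m_{N,a}$. Multiply the integrand of $m(p,r)$ by $\lambda_N\varrho_N$, differentiate in $\lambda_N$, and integrate against $g_\#$. There are no boundary terms. After symmetrization, the term containing $\lambda_N/(\lambda_N-\lambda_j)$ has the average

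- $0$ if $j\le p$,
- $m(p,r)+\frac S2m(p,r+1)$ if $p<j\le p+r$,
- $\frac12m(p,r)$ otherwise.

Hence

$$m(p+1,r)=(b+\mu+N-1-p+r)\,m(p,r)+S(\mu+r)\,m(p,r+1).\tag{5.2}$$

Induction on $p$ gives

$$m(p,r)=\sum_{k=0}^p\binom pkS^k(\mu+r)_k\,(b+\mu+N-p+r+k)_{p-k}\,m(0,r+k).$$

Write $\mathbf M(\alpha,\gamma,z)={}_1F_1(\alpha;\gamma;z)/\Gamma(\gamma)$. Summing over $p$, we get

$$\sum_p\binom Np(-z)^{N-p}m(p,0)=\Gamma(N+b+\mu)\sum_k\binom NkS^k(\mu)_k\,m(0,k)\,\mathbf M(k-N,b+\mu+k,z).\tag{5.3}$$

Kummer's transformation and the beta integral give, for $\mu+k>0$,

$$\mathbf M(k-N,b+\mu+k,z)=\frac{e^z}{\Gamma(\mu+k)}\int_0^1\mathbf M(N+b+\mu,b,-zy)\,y^{b-1}(1-y)^{\mu+k-1}dy.\tag{5.4}$$

The left side of (5.3) is $P_{N,a}(z)$, and $P_{N,a-1}(Sy)=\sum_k\binom NkS^k(1-y)^km(0,k)$. Therefore

$$P_{N,a}(Sx)=\frac{\Gamma(N+b+ac)}{\Gamma(ac)}\,e^{Sx}\int_0^1\mathbf M(N+b+ac,b,-Sxy)\,P_{N,a-1}(Sy)\,(1-y)^{ac-1}y^{b-1}dy.\tag{5.5}$$

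For $a=r=0$ the integration by parts leaves the boundary term $-S\,\ell(p,0)$. Also, $\ell$ satisfies (5.2) with $(N,\mu)$ replaced by $(N-1,2)$. So the array $m(p,0)=m_{N,0}(p,0)$, $m(p,r)=c\,\ell(p,r-1)$ for $r\ge1$, satisfies (5.2) with $(b,\mu)$ replaced by $(b-1,1)$. Apply (5.3) with these parameters. Then use Kummer's transformation for the term $k=0$, and (5.4) with $\mu=0$ for the other terms. This gives

$$P_{N,0}(Sx)=\Gamma(N+b)\,e^{Sx}\Big[G_N\,\mathbf M(N+b,b,-Sx)+\int_0^1\mathbf M(N+b,b,-Sxy)\,\Psi_N(Sy)\,y^{b-1}dy\Big].\tag{5.6}$$

### 5.3. Proof of Theorem 1.4

Put $S=s/N$, $\psi_N(x,s)=\Psi_N(Sx)$ and

$$\psi_N^+(x,s)=\Psi_{N+1}(Sx)=\psi_{N+1}\big(x,\,s(N+1)/N\big).$$

The functions $\mathbf M(N+b+jc,b,-sxy/N)$ converge to $f(sxy)$ uniformly on compact sets. By Appendix B,

$$C_N^{\rm hard}=c\,\frac{Z_N}{Z_{N+1}}\,N^{-\kappa b}\,\Gamma(N+b)\prod_{j=1}^{\beta-1}\frac{\Gamma(N+b+jc)}{\Gamma(jc)}\longrightarrow1.\tag{5.7}$$

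So (5.5) and (5.6) give

$$\psi_N^+(x,s)=\xi\,G_N(s/N)\,K_{N,s}(x,1)+\xi\int_0^1K_{N,s}(x,y)\,\psi_N(y,s)\,y^{b-1}dy,$$

where $K_{N,s}\to K_s$ uniformly on $[0,1]^2$, locally uniformly in $s>0$.

For $0<y\le1$ and $U,V\ge0$ we have

$$y^{b-1}UV^{\beta-1}\le y^{\kappa b-1}U^\beta+y^{b/2-1}V^\beta,\qquad w(S)\,y^{\kappa b-1}\le w(Sy).$$

With $\sigma_N$ defined as in Section 4.2, it follows that

$$y^{b-1}|\psi_N(y,s)|\le cS\,\big[\sigma_N(Sy;S)+y^{b/2-1}\sigma_N(S;S)\big].$$

The bounds (4.6) hold with $\int_0^S$ in place of $\int_S^\infty$. Hence $\int_J\int_0^1|\psi_N|\,y^{b-1}dy\,ds$ is bounded in $N$ for every compact $J\subset(0,\infty)$.

Let $G(s)=\sum_kg_kE^{\rm hard}_{\beta,b}(k;s)$. It is positive and left-continuous, and both $G$ and $\tau$ tend to $1$ as $s\downarrow0$. Repeat the proof of Proposition 4.2 with the functional

$$\psi\mapsto\psi(1)+\int_0^1R_s(1,x)\,\psi(x)\,x^{b-1}dx,$$

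using $\psi_N^+(1,s)=-cs\,\partial_s[G_{N+1}(s/N)]$. This gives $-cs\,G'=R_s(1,1)\,G$ on the maximal interval $(0,s^*)$ where $\tau\ne0$.

By (5.1), $G=\tau$ on this interval. Positivity and left-continuity of $G$ force $s^*=\infty$. The extension to complex $\xi$ is the same as in Section 4.4. ∎

## Appendix A. Parabolic cylinder functions

Put $\epsilon=N^{-1/3}$ and $\phi(v)=\log(1+v)-v+v^2/2$. The substitution $z=\sqrt N(1+\epsilon\zeta)$ in (3.6) turns (4.2) into

$$A_{N,j}(t)=\frac{e^{\epsilon t^2/4}}{2\pi i}\int_{\operatorname{Re}\zeta=1}(1+\epsilon\zeta)^{jc}\,e^{N\phi(\epsilon\zeta)-t\zeta}\,d\zeta.$$

Pointwise, $N\phi(\epsilon\zeta)\to\zeta^3/3$. For $\zeta=1+iy$, $y\ge0$ and $\epsilon\le\frac12$,

$$\frac d{dy}\operatorname{Re}N\phi(\epsilon\zeta)=-\operatorname{Im}\frac{\zeta^2}{1+\epsilon\zeta}=-\frac{y\,(2+\epsilon|\zeta|^2)}{|1+\epsilon\zeta|^2}\le-y .$$

So $\operatorname{Re}N\phi(\epsilon\zeta)\le\frac13-\frac{y^2}2$ on the whole contour. By dominated convergence, $A_{N,j}\to\operatorname{Ai}$ locally uniformly on $\mathbb R$.

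Weber's equation gives

$$A_{N,j}''=\Big(t+\frac{\epsilon^2t^2}4-\epsilon\big(jc+\tfrac12\big)\Big)A_{N,j}.$$

The coefficient exceeds $4$ for $t\ge7$, and $A_{N,j}(t)\to0$ as $t\to+\infty$. By the maximum principle, $|A_{N,j}(t)|\le|A_{N,j}(7)|\,e^{-2(t-7)}$ for $t\ge7$.

## Appendix B. Normalization constants

Apply the duplication formula to $\Gamma(2j/\beta)$. The powers of $2$ cancel in the product over $j$, and Gauss's multiplication formula then gives

$$\prod_{j=1}^{\beta-1}\Gamma(jc)=\pi^{-\frac{\beta-1}2}\prod_{j=1}^{\beta-1}\Gamma\Big(\frac j\beta\Big)\Gamma\Big(\frac12+\frac j\beta\Big)=(2\pi)^{\kappa-1}\kappa^{-\kappa}\,\Gamma(\kappa).\tag{B.1}$$

For the Gaussian ensemble, Mehta's integral [F, Chapter 4] and Stirling's formula give

$$\frac{Z_{N+1}}{Z_N}=\sqrt{2\pi}\,\kappa^{-\kappa N-1/2}\,\frac{\Gamma(\kappa N+\kappa)}{\Gamma(\kappa)}\sim\frac{2\pi\,\kappa^{\kappa-1}}{\Gamma(\kappa)}\,N^{\kappa-1/2}(N/e)^{\kappa N}.$$

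Together with (B.1), this shows that $C_N\to1$ in (4.4).

For the Laguerre ensemble, the Laguerre form of Selberg's integral gives

$$\frac{Z_{N+1}}{Z_N}=\kappa^{-\kappa b-2\kappa N}\,\frac{\Gamma(\kappa N+\kappa b)\,\Gamma(\kappa N+\kappa)}{\Gamma(\kappa)}\sim\frac{2\pi\,\kappa^{\kappa-1}}{\Gamma(\kappa)}\,N^{\kappa b+\kappa-1}(N/e)^{2\kappa N}.$$

We also have

$$\prod_{j=0}^{\beta-1}\Gamma(N+b+jc)\sim(2\pi)^\kappa N^{2\kappa b+\kappa-1}(N/e)^{2\kappa N}.$$

Now (5.7) follows from (B.1).

## Appendix C. Right tail behavior

This appendix is a check against known results and is not used in the proofs.

For $s>0$ and $u\ge0$ we have $0<\operatorname{Ai}(s+u)\le\operatorname{Ai}(s)e^{-u\sqrt s}$. Put

$$\varepsilon(s)=\Big(\frac{\operatorname{Ai}(s)}{2\sqrt s}\Big)^{\beta}\prod_{j=1}^{\beta-1}\Gamma(jc).$$

By Hadamard's inequality, the $k$-th term of the Fredholm series for $F_\beta$ is at most $k^{k/2}\varepsilon(s)^k/k!$ in absolute value. The substitution $x_j=t_j/(2\sqrt s)$ and dominated convergence give $\operatorname{tr}K_s\sim\varepsilon(s)$. By (B.1),

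$$1-F_\beta(s)\sim\frac{\Gamma(\beta/2)}{2\pi(4\beta)^{\beta/2}}\,s^{-3\beta/4}\,e^{-\frac23\beta s^{3/2}},\qquad s\to+\infty.$$

This is the formula predicted in [BN] and proved in [Du], and for even $\beta\ge6$ in [WX].

To get the next term, take independent gamma variables $t_0,t_1,\dots,t_{\beta-1}$ with shape parameters $1,c,2c,\dots,(\beta-1)c$. Put $t_\beta=t_0$ and $T_j=t_j+t_{j-1}$. Expanding the Airy factors in $\operatorname{tr}K_s$ gives the relative correction

$$-s^{-3/2}\sum_{j=1}^\beta\Big(\frac5{48}+\frac{\mathbb ET_j}8+\frac{\mathbb ET_j^2}{16}\Big)=-\frac{39\beta^2-18\beta+20}{48\beta}\,s^{-3/2}.$$

This agrees with [Du, (1.4)].
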